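# A Short Proof of the Threshold-Greedy Guarantees for Size-Constrained Monotone k-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie et al. (UAI 2023) proved that threshold greedy maximizes a normalized monotone $k$-submodular function on $n$ items within a factor $1/2-\varepsilon$ under a total size constraint, and within $1/3-\varepsilon$ under individual size constraints. It uses $\mathcal{O}(nk\varepsilon^{-1}\log(B\varepsilon^{-1}))$ function evaluations, where $B$ is the total budget. We give a short, self-contained proof of both theorems, with ratios $(1-\varepsilon)/2$ and $(1-\varepsilon)/3$ for $0<\varepsilon<1$. The algorithms are theirs, with feasibility tested before every insertion. Earlier analyses transform a fixed optimum into the output step by step. We instead follow the value of the best feasible completion of the current solution, as Mestre did for linear objectives. One bound on the cost of deleting a pair from a completion then handles both insertions and termination.

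## 1 INTRODUCTION

Many selection problems ask both which items to use and what role each should play. A site may receive one of several kinds of sensor, and a user of a social network may be asked to promote one of several topics. When there are $k$ roles and the utility has diminishing returns, the standard model is a monotone $k$-submodular function. The budget may be shared by all types, giving a *total size* (TS) constraint, or fixed for each type, giving *individual size* (IS) constraints.

Nie et al. [2023] showed that a greedy algorithm with geometrically decreasing thresholds approximates both problems with a near-linear number of function evaluations. Its analysis meets a familiar obstacle. For ordinary submodular functions, one compares the output with an optimum through their union. For $k\ge2$, the two solutions may give one item different types, and the function is then undefined on their union. The usual remedy is a sequence of hybrid solutions leading from the optimum to the output. Much of the existing proof is spent constructing this sequence, checking that it is consistent with the run, and repairing the argument when the algorithm stops with budget left.

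We show that the sequence is unnecessary. It suffices to ask how valuable a feasible solution containing the current one can still be.

### 1.1 OUR CONTRIBUTIONS

We reprove Theorems 4 and 5 of Nie et al. [2023], and we keep their numbers. The objective is any normalized monotone $k$-submodular function, the budgets are positive integers, and the scanning order is arbitrary.

The proof rests on one observation (Lemma 3). Take any feasible superset of the current solution. When the threshold is $\tau$, deleting one of its extra item-type pairs costs at most $\tau/(1-\varepsilon)$. We use this twice:

- **At an insertion,** one deletion (TS) or two deletions (IS) make room for the new pair, which gains at least $\tau$.
- **At termination,** at most $B$ deletions leave only the output, and $\tau$ is small.

Adding the two resulting inequalities gives the guarantee. The superset is chosen afresh each time, so nothing about it has to be maintained between steps.

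Table 1 compares this with the original proof and with that of Niu et al. [2023], the most direct earlier proof we know. Our contribution is the simpler argument. Charging a loss to the algorithm's gain is a standard principle, and the ratio $(1-\varepsilon)/2$ already appears inside the proof of Niu et al.

**Table 1:** Ingredients of three proofs of the TS guarantee. Niu et al. treat general matroids, and two of their three imported lemmas are elementary for TS. Our argument also covers matroids (Remark 6).

| Ingredient | Nie et al. [2023] | Niu et al. [2023] | This paper |
|---|---|---|---|
| Optimum taken to have full size | yes | yes | no |
| Sequence of hybrids built from it | yes, with aligned indices | yes, with half-steps | no |
| Cases for full and unused budget | yes | yes | no |
| Run continued past its stopping point | yes | no | no |
| Separate lemma for the loss at termination | yes | yes | no |
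| Imported lemmas | 1 | 3 | 0 |
| IS guarantee | separate proof | not treated | one more deletion |

### 1.2 RELATED WORKS

**Unconstrained:** Ward and Živný [2016] and Iwata et al. [2016] analyzed greedy algorithms for $k$-submodular functions through hybrid solutions, a device also used by Buchbinder et al. [2015] for submodular functions. Iwata et al. obtained the ratio $k/(2k-1)$ for monotone objectives. Chen [2026] showed that this is optimal with polynomially many value queries.

**Size Constraints:** Ohsaka and Yoshida [2015] proved that greedy attains $1/2$ under TS and $1/3$ under IS for monotone objectives. The idea that a chosen pair displaces one pair under TS and two under IS is theirs. Nie et al. [2023] combined it with the decreasing thresholds of Badanidiyuru and Vondrák [2014]. From the latter work we take the observation that rejection in one pass bounds a marginal gain in the next.

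**Other Constraints:** Sakaue [2017] extended the ratio $1/2$ to matroids, and Niu et al. [2023] gave the threshold version. Like Nie et al., they bound the loss at termination with a lemma of Tang et al. [2022]. Hybrids of a fixed optimum also underlie the knapsack analysis of Xiao et al. [2023] and the backward induction of Chen et al. [2026] for non-monotone objectives.

**Best Completions:** Our potential function comes from outside the $k$-submodular literature. Mestre [2006] introduced $p$-extendible systems and analyzed greedy for linear objectives by following the best extension of the current solution. Lehmann et al. [2006] used a related induction on the residual optimum for submodular welfare. For ordinary submodular functions, threshold algorithms on extendible systems are studied by Feldman et al. [2020]. Best completions suit the $k$-submodular setting because they involve only feasible solutions, on which the objective is always defined.

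## 2 PROBLEM STATEMENT

Let $V$ be a set of $n\ge1$ items and $[k]=\{1,\dots,k\}$ a set of types. A *pair* is an element of $V\times[k]$. An *assignment* is a set of pairs in which no item occurs twice. We write $\mathcal S$ for the family of assignments, $U(S)$ for the items used by $S$, and $U_i(S)$ for those given type $i$. We abbreviate $S\cup\{x\}$ to $S+x$ and $S\setminus\{x\}$ to $S-x$.

For $f:\mathcal S\to\mathbb R$ and a pair $x$ whose item is not in $U(S)$, the *marginal gain* is $f(x\mid S)=f(S+x)-f(S)$. Throughout, $f$ is normalized, meaning $f(\emptyset)=0$, and monotone $k$-submodular. The latter means that for all assignments $S\subseteq T$ and all pairs $x$ whose item is not in $U(T)$, both of the following hold:

- **Monotonicity:** $f(S)\le f(T)$.
- **Diminishing returns:** $f(x\mid S)\ge f(x\mid T)$.

**Problem 1 (TS).** Given an integer $B\ge1$, maximize $f$ over assignments $S$ with $|S|\le B$.

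**Problem 2 (IS).** Given integers $B_1,\dots,B_k\ge1$, maximize $f$ over assignments $S$ with $|U_i(S)|\le B_i$ for all $i$. Here we set $B=\sum_i B_i$.

An assignment satisfying the constraint is *feasible*, and $\mathrm{OPT}$ denotes the optimal value. In both problems, subsets of feasible sets are feasible, and feasible sets have at most $B$ pairs. Every single pair is feasible, so

$$d:=\max_{x\in V\times[k]}f(\{x\})\le\mathrm{OPT}.$$

A *completion* of a feasible set $S$ is a feasible set $T\supseteq S$, possibly $S$ itself. Define

$$\Phi(S)=\max\{f(T): T\text{ is a completion of }S\}.$$

In particular, $\Phi(\emptyset)=\mathrm{OPT}$. The algorithms never compute $\Phi$.

**Remark 1.** We take $0<\varepsilon<1$. This loses nothing, since the original ratios are vacuous for $\varepsilon\ge1/2$. Logarithms inside $\mathcal O(\cdot)$ are read as at least $1$.

## 3 THRESHOLD GREEDY - TOTAL SIZE

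We first restate the algorithm of Nie et al. [2023] for Problem 1. A *pass* is one execution of its **for** loop.

```
Algorithm 1: Threshold Greedy-TS

S ← ∅,  τ ← d
while τ > (1−ε)εd / (2B) do
    for each pair x, in any order, do
        if x ∉ S, S + x is feasible, and f(x | S) ≥ τ then
            S ← S + x
    τ ← (1−ε)τ
return S
```

**Remark 2.** The first two tests say that the item of $x$ is currently unassigned and that $|S|<B$. The gain is evaluated only when they hold. Thus $S$ only grows and is always feasible.

**Lemma 3.** *Let $S$ and $\tau$ be the solution and the threshold at any moment of the run, including termination. For every completion $T$ of $S$ and every $D\subseteq T\setminus S$,*

$$f(T)-f(T\setminus D)\le |D|\,\frac{\tau}{1-\varepsilon}.$$

*Proof.* Deleting a pair of $T\setminus S$ leaves a completion of $S$, so it suffices to treat $D=\{y\}$. By diminishing returns, $f(T)-f(T-y)\le f(y\mid S')$ for every $S'\subseteq S$.

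If the threshold has not yet been lowered, take $S'=\emptyset$, for which $f(y\mid S')\le d=\tau$. Otherwise, let $S'$ be the solution held when $y$ was scanned in the pass with threshold $\tau/(1-\varepsilon)$. The set $S'+y\subseteq T$ was feasible, yet $y$ was not inserted. Hence $f(y\mid S')<\tau/(1-\varepsilon)$. $\square$

**Theorem 4.** *For normalized monotone $k$-submodular $f$ and $0<\varepsilon<1$, Algorithm 1 uses $\mathcal O(nk\varepsilon^{-1}\log(B\varepsilon^{-1}))$ function evaluations and returns a feasible solution $S^\circ$ of Problem 1 with*

$$f(S^\circ)\ge\frac{1-\varepsilon}{2}\,\mathrm{OPT}\ge\Big(\frac12-\varepsilon\Big)\mathrm{OPT}.$$

*Proof.* **Run-time:** After $t$ passes the threshold is lowered to $(1-\varepsilon)^td$. Since $1-\varepsilon\le \exp(-\varepsilon)$, there are at most $2+\varepsilon^{-1}\ln(2B/\varepsilon)$ passes. Computing $d$ takes $nk$ evaluations, and with $f(S)$ stored each pass takes at most $nk$ more.

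**Approximation guarantee:** Suppose the algorithm inserts $x=(e,i)$ into $S$ at threshold $\tau$, and let $T$ attain $\Phi(S)$. We make room for $x$ by deleting at most one pair of $T\setminus S$. If $T$ has a pair with item $e$, delete it; it is not in $S$, because $e\notin U(S)$. Otherwise delete any pair of $T\setminus S$, or nothing if $T=S$.

Adding $x$ now gives a completion of $S+x$, and by monotonicity this addition loses no value. Lemma 3 therefore gives

$$\Phi(S)-\Phi(S+x)\le\frac{\tau}{1-\varepsilon}\le\frac{f(S+x)-f(S)}{1-\varepsilon}.$$

Summing over all insertions,

$$\mathrm{OPT}-\Phi(S^\circ)\le\frac{f(S^\circ)}{1-\varepsilon}.\tag{1}$$

At termination, let $T$ attain $\Phi(S^\circ)$ and delete all of $T\setminus S^\circ$, which has at most $B$ pairs. Lemma 3 and the stopping rule give

$$\Phi(S^\circ)-f(S^\circ)\le\frac{B\tau}{1-\varepsilon}\le\frac{\varepsilon d}{2}\le\frac{\varepsilon}{2}\,\mathrm{OPT}.\tag{2}$$

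Adding (1) and (2) yields $\frac{2-\varepsilon}{2}\,\mathrm{OPT}\le\frac{2-\varepsilon}{1-\varepsilon}\,f(S^\circ)$, as required. $\square$

The size of the output plays no role in this proof. Runs that exhaust the budget, runs that stop early, and the empty run when $d=0$ are all covered by (1) and (2).

## 4 THRESHOLD GREEDY - INDIVIDUAL SIZE

**Algorithm 2 (Threshold Greedy-IS)** is Algorithm 1 with feasibility taken from Problem 2 and with the loop condition $\tau>(1-\varepsilon)\varepsilon d/(3B)$.

The pseudo-code in Nie et al. [2023] lists the types with spare budget at the start of each pass. A type must leave that list as soon as it fills, since otherwise the output can be infeasible. Our test before each insertion makes this intended reading explicit.

Lemma 3 holds for Algorithm 2 as well. Its proof does not involve the stopping rule, and it uses only that subsets of feasible sets are feasible.

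**Theorem 5.** *For normalized monotone $k$-submodular $f$ and $0<\varepsilon<1$, Algorithm 2 uses $\mathcal O(nk\varepsilon^{-1}\log(B\varepsilon^{-1}))$ function evaluations and returns a feasible solution $S^\circ$ of Problem 2 with*

$$f(S^\circ)\ge\frac{1-\varepsilon}{3}\,\mathrm{OPT}\ge\Big(\frac13-\varepsilon\Big)\mathrm{OPT}.$$

*Proof.* **Run-time:** The count in Theorem 4 applies with $3B$ in place of $2B$.

**Approximation guarantee:** Suppose $x=(e,i)$ is inserted into $S$ at threshold $\tau$, and let $T$ attain $\Phi(S)$. From $T\setminus S$ delete the pair with item $e$, if there is one, and one pair of type $i$, if there is one. These two pairs may coincide.

The item $e$ is now unassigned. Also, fewer than $B_i$ pairs of type $i$ remain: either one was deleted, or all of them lie in $S$, which had room for $x$. So adding $x$ gives a completion of $S+x$. By Lemma 3 and monotonicity,

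$$\Phi(S)-\Phi(S+x)\le\frac{2\tau}{1-\varepsilon}\le\frac{2\,(f(S+x)-f(S))}{1-\varepsilon}.$$

Summing over insertions, and applying Lemma 3 at termination as in (2), we obtain

$$\mathrm{OPT}-\Phi(S^\circ)\le\frac{2f(S^\circ)}{1-\varepsilon},\qquad \Phi(S^\circ)-f(S^\circ)\le\frac{\varepsilon d}{3}\le\frac{\varepsilon}{3}\,\mathrm{OPT}.$$

Adding these yields $\frac{3-\varepsilon}{3}\,\mathrm{OPT}\le\frac{3-\varepsilon}{1-\varepsilon}\,f(S^\circ)$. $\square$

**Remark 6.** Let the feasible sets be any family of assignments that is closed under subsets, contains every single pair, and has no member larger than $B$. Suppose that whenever $S+x$ is feasible and $T$ is a completion of $S$, deleting at most $p$ pairs of $T\setminus S$ makes room for $x$. This is $p$-extendibility in the sense of Mestre [2006]. With $(p+1)B$ in place of $2B$ in the stopping rule, the same two steps give

$$\mathrm{OPT}-f(S^\circ)\le\frac{p\,f(S^\circ)}{1-\varepsilon}+\frac{\varepsilon\,\mathrm{OPT}}{p+1},\qquad\text{that is,}\qquad f(S^\circ)\ge\frac{1-\varepsilon}{p+1}\,\mathrm{OPT}.$$

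For example, require $U(S)$ to be independent in a matroid of rank $B$ whose loops have been discarded. Then $p=1$ works. Given $x=(e,i)\notin S$, delete the pair of $T$ with item $e$ if there is one. If there is none and $U(T)+e$ is dependent, its unique circuit contains an item outside the independent set $U(S)+e$, and we delete that item's pair. Otherwise no deletion is needed. This recovers the monotone guarantee of Niu et al. [2023].

## 5 CONCLUSION

For monotone $k$-submodular objectives, both size-constrained guarantees of threshold greedy follow from one deletion bound applied to best completions. The constraint determines the leading constant only through the number of deletions needed to make room for a pair. Monotonicity is needed when that pair is added to the completion, and we make no claim about non-monotone objectives. It would be interesting to see whether best completions also shorten the recent randomized analyses for that setting.
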